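# The Exact Power at Which a Pseudolikelihood Behaves as a Likelihood in Discrete Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood theory without regularity conditions rests on the fact that a likelihood ratio has mean at most one. A pseudolikelihood (PL) ratio has this property only after it is raised to a small enough power. We find the largest valid power for every weighted product of marginal and conditional probabilities and for every undirected graphical model. A power is valid if and only if it turns the log-PL into an average of Cox partial log-likelihoods. The critical power is $1/K$, where $K$ is the maximum of an explicit linear program. For Besag's PL, $K$ is the fractional chromatic number of the graph.

The minimum $\kappa$ of the same program governs estimation of the joint distribution: we prove a finite-sample bound whose best constant is exactly $1+K/\kappa$. For unrestricted discrete models, Schwartz's consistency theorem holds for a tempered pseudo-posterior if and only if the power is at most $1/K$. Finally, Besag's estimator matches the classical bound for maximum likelihood up to a factor that depends only on the degree of the graph and a spectral gap.

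## 1 Introduction

Let $X_1,\dots,X_n$ be an independent and identically distributed sample from a probability mass function (PMF) $f_0$ on a subset of $\mathbb Z^q$. Write $\mathbb P$ and $\mathbb E$ for probability and expectation under $f_0$. Every PMF $f$ satisfies $\mathbb E[f(X)/f_0(X)]\le1$. This inequality underlies the posterior consistency theorem of Schwartz (1965), the risk bounds of Barron & Cover (1991) and Zhang (2006), and the universal inference of Wasserman et al. (2020). None of these results requires a smooth or compact model.

When the likelihood is intractable, it is commonly replaced by a pseudolikelihood (PL), also called a composite likelihood (Besag, 1974; Lindsay, 1988; Varin et al., 2011). Put $V=\{1,\dots,q\}$. Give a weight $w_{A,B}\ge0$ to each pair of disjoint sets $A,B\subseteq V$ with $A\ne\emptyset$, and suppose that the total weight $|w|$ is positive. The log-PL is

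$$\ell_f(x)=\sum_{A,B}w_{A,B}\log f(x_A\mid x_B),\qquad L_n(f)=\sum_{i=1}^n\ell_f(X_i).\tag{1}$$

Marginal terms have $B=\emptyset$. Terms of weight zero are omitted, and $f(x_A\mid x_B)=0$ when $f(x_B)=0$. A maximum pseudolikelihood (MPL) estimator $\tilde f_n$ maximizes $L_n$ over a class $\mathcal F$. *Besag's PL* is the case $\ell_f(x)=\sum_v\log f(x_v\mid x_{V\setminus v})$.

Building on Seo & Lindsay (2013), Nguyen (2017) showed that, under a finite-entropy condition on $f_0$, the fitted terms of (1) are consistent in every class $\mathcal F$. That theorem gives no rate and makes no claim about the joint PMF. To obtain such conclusions in the same generality, we ask for which $\gamma>0$ the inequality

$$\mathbb E\exp\{\Lambda_f(X)/\gamma\}\le1,\qquad\Lambda_f=\ell_f-\ell_{f_0},\tag{2}$$

always holds.

Nguyen (2020) proved (2) for $\gamma=|w|$ by Hölder's inequality. For Besag's PL on a graph, the coding method of Besag (1974) gives a smaller $\gamma$ when combined with a coloring argument as in Janson (2004). In practice, the power is chosen from asymptotic variances (Pauli et al., 2011; Ribatet et al., 2012), and pseudo-posteriors are analyzed under regularity conditions (Miller, 2021). Finite-sample bounds for the joint PMF appear in Koehler et al. (2023) and Li et al. (2024). They require an entropy tensorization inequality, together with control of the size of the log-conditionals.

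We determine the exact range of $\gamma$ for every PL and every graph. The answer is structural: (2) holds only when $\ell_f/\gamma$ is an average of partial log-likelihoods in the sense of Cox (1975). From this characterization (Theorem 1) we obtain a sharp risk bound for the joint PMF (Theorem 2) and the exact threshold for consistency without an entropy condition (Theorem 3). We also prove a dimension-free bound for Besag's estimator (Theorem 4). The constants $K$ and $\kappa$ are worst-case constants for a graph, so a particular parametric family may admit better ones.

Our flow decomposition is of the kind used for dynamic programs by Martin et al. (1990). The use of secret sharing to realize extreme patterns of relative entropy is due to Ibinson et al. (2007). Section 2 contains the results and their proofs, and Section 3 evaluates the constants in examples.

## 2 Main Results

Let $G$ be a graph on $V$. A *$G$-field* is a PMF of the form $\prod_H\psi_H(x_H)$ on a product of subsets of $\mathbb Z$, where $H$ runs over the cliques of $G$ and $\psi_H\ge0$. It is *positive* if it has no zeros on that product. Fields that are compared live on the same product, and countable alphabets are identified with subsets of $\mathbb Z$. If $G$ is complete, every PMF is a $G$-field.

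For an ordering $\sigma$ of $V$, let $\operatorname{pre}(v)$ be the set of vertices preceding $v$. For $J\subseteq V$, the corresponding *partial log-likelihood* is

$$p_f^{\sigma,J}(x)=\sum_{v\in J}\log f(x_v\mid x_{\operatorname{pre}(v)}).$$

We write $\operatorname{av}$ for the average over a random pair $(\sigma,J)$.

Call $W,W'\subseteq V$ *separated* if they are disjoint and no edge joins them. Call $\phi:2^V\to\mathbb R$ *additive* if $\phi(W\cup W')=\phi(W)+\phi(W')$ for all separated pairs. Let $\Phi$ be the polytope of additive, nondecreasing $\phi$ with $\phi(V)=1$. Define

$$w(\phi)=\sum_{A,B}w_{A,B}\big[\phi(V\setminus B)-\phi(V\setminus(A\cup B))\big],\qquad K=\max_{\Phi}w(\phi),\qquad\kappa=\min_\Phi w(\phi).$$

Then $0\le\kappa\le K\le|w|$, and the choice $\phi(W)=|W|/q$ shows that $K>0$.

To connect these constants with (1), take a positive $G$-field $f$ and put $\phi_{f,x}(W)=-\log f(x_W\mid x_{V\setminus W})$. This function is nondecreasing. It is additive because no clique meets two separated sets. Moreover,

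$$\ell_f(x)=-w(\phi_{f,x}),\qquad\log f(x)=-\phi_{f,x}(V).\tag{3}$$

An additive function is determined by its values on nonempty connected sets, and those values can be chosen freely. For connected $C$ and $v\in C$, put $e_{C,v}(\phi)=\phi(C)-\phi(C\setminus v)$. If $C$ is the component of $v$ in $W$, then

$$\phi(W)-\phi(W\setminus v)=e_{C,v}(\phi).\tag{4}$$

Thus the cone generated by $\Phi$ is cut out by the inequalities $e_{C,v}\ge0$. By Farkas' lemma, every linear functional on additive functions that is nonnegative on $\Phi$ is a nonnegative combination of the $e_{C,v}$.

Let $C_\sigma(v)$ denote the component of $v$ in $V\setminus\operatorname{pre}(v)$.

**Lemma 1.** *Let $u=\sum a_{C,v}e_{C,v}$ with all $a_{C,v}\ge0$, and suppose that $u\le1$ on $\Phi$. Then there is a random pair $(\sigma,J)$ for which each event $\{v\in J,\ C_\sigma(v)=C\}$ has probability $a_{C,v}$. Consequently, $\operatorname{av}p_f^{\sigma,J}(x)=-u(\phi_{f,x})$ for every positive $G$-field $f$.*

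*Proof.* Apply Farkas' lemma to $\phi(V)-u(\phi)$. This gives numbers $y_{C,v}\ge a_{C,v}$ such that $\sum y_{C,v}e_{C,v}(\phi)=\phi(V)$ for all additive $\phi$. Put $y_C=\sum_{v\in C}y_{C,v}$. Comparing the coefficients of $\phi(C)$ gives

$$y_C=\mathbf 1\{C\text{ is a component of }V\}+\sum_{(C',v'):\ C\text{ is a component of }C'\setminus v'}y_{C',v'}.\tag{5}$$

We list the vertices one at a time. At each step, take the component $C$ of the unlisted set that contains the smallest unlisted vertex. List $v\in C$ with probability $y_{C,v}/y_C$, and then put it in $J$ with probability $a_{C,v}/y_{C,v}$. If $y_C=0$, use any rule.

A component of the unlisted set remains a component until it is taken, and it is taken exactly once. It is either a component of $V$ or is created by exactly one step $(C',v')$ of the kind appearing in (5). By downward induction on $|C|$, the probability that $C$ is ever taken is therefore $y_C$. This proves the first claim.

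The second claim follows because, by (4), $e_{C_\sigma(v),v}(\phi_{f,x})=-\log f(x_v\mid x_{\operatorname{pre}(v)})$. □

**Lemma 2.** *For each $\phi\in\Phi$ and $\beta\ge0$, there is a $G$-field $g=g_{\beta,\phi}$ on a finite space, with only vertex and edge factors, such that*

$$\log g(\mathbf 0)=-\beta+O(1),\qquad\ell_g(\mathbf 0)=-\beta w(\phi)+O(1).$$

*The error terms are bounded in terms of $q$ and $|w|$.*

*Proof.* The alphabet at $v$ consists of $0$ and the connected sets containing $v$. For every ordered pair of neighbors $u,v$, impose the following constraint: if $x_u=C\neq0$, then $x_v=C$ when $v\in C$, and $x_v=0$ otherwise.

The admissible configurations correspond bijectively to the sets $W'\subseteq V$. Each vertex of $W'$ is labeled by its component in $W'$, and all other vertices are labeled $0$.

Give a vertex labeled $C$ the factor $\exp\{\beta\phi(C)/|C|\}$. By additivity, $W'$ then has weight $e^{\beta\phi(W')}$. By monotonicity,

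$$e^{\beta\phi(W)}\le\frac1{g(\mathbf 0_W\mid\mathbf 0_{V\setminus W})}=\sum_{W'\subseteq W}e^{\beta\phi(W')}\le2^qe^{\beta\phi(W)}.$$

Now apply (3), which is valid at every point of positive probability. □

Write $\rho(f,f_0)=\sum_x\sqrt{f(x)f_0(x)}$ and $D=-2\log\rho$. The squared total variation distance is at most $1-\rho^2$, which is at most $D$.

**Theorem 1.** *For every graph $G$, every PL (1) and every $\gamma>0$, the following are equivalent.*

*(a) Inequality (2) holds for all $G$-fields $f$ and $f_0$.*

*(b) There is a constant $c$ such that $\mathbb P(\Lambda_f\ge t)\le ce^{-t/\gamma}$ for all $t>0$ and all positive $G$-fields $f,f_0$ on finite spaces with only vertex and edge factors.*

*(c) $\gamma\ge K$.*

*(d) There is a random pair $(\sigma,J)$ such that $\ell_f=\gamma\operatorname{av}p_f^{\sigma,J}$ for every positive $G$-field $f$.*

*Furthermore, with $0^0=1$, all $G$-fields $f$ and $f_0$ satisfy*

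$$\mathbb E\exp\{\Lambda_f/(K+\kappa)\}\le\rho(f,f_0)^{2\kappa/(K+\kappa)}.\tag{6}$$

*Proof.* Markov's inequality shows that (a) implies (b).

Assume (b). Choose $\phi$ with $w(\phi)=K$, let $f_0=g_{\beta,\phi}$, and let $f$ be the point mass at $\mathbf 0$. Then

$$\Lambda_f(\mathbf 0)=\beta K+O(1),\qquad f_0(\mathbf 0)=e^{-\beta+O(1)}.$$

These estimates persist if the zeros of all factors are replaced by a sufficiently small positive number. Hence $e^{-\beta}\le e^{-\beta K/\gamma+O(1)}$. Letting $\beta\to\infty$ gives (c).

Assume (c). By telescoping and (4), $w/\gamma$ is a nonnegative combination of the $e_{C,v}$, and it is at most $1$ on $\Phi$. Lemma 1 and (3) give (d).

Assume (d), and first let $f$ and $f_0$ be positive. For each pair $(\sigma,J)$,

$$Q_{\sigma,J}(x)=f_0(x)\exp\{p_f^{\sigma,J}(x)-p_{f_0}^{\sigma,J}(x)\}=\prod_{v\in J}f(x_v\mid x_{\operatorname{pre}(v)})\prod_{v\notin J}f_0(x_v\mid x_{\operatorname{pre}(v)})\tag{7}$$

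is a PMF. Thus every partial likelihood ratio has mean one, and Jensen's inequality gives (2).

We next prove (6) for positive fields. If $K>\kappa$, the functional $[w(\phi)-\kappa\phi(V)]/(K-\kappa)$ takes values in $[0,1]$ on $\Phi$. Farkas' lemma and Lemma 1 give another random pair such that

$$\ell_f=\kappa\log f+(K-\kappa)\operatorname{av}p_f^{\sigma,J}.$$

If $K=\kappa$, this identity is immediate from (3). Put $Z=\exp\{\operatorname{av}(p_f^{\sigma,J}-p_{f_0}^{\sigma,J})\}$, so that $\mathbb EZ\le1$. Then

$$\exp\{\Lambda_f/(K+\kappa)\}=\big(\sqrt{f/f_0}\big)^{2\kappa/(K+\kappa)}Z^{(K-\kappa)/(K+\kappa)}.$$

The two exponents sum to one, so Hölder's inequality gives (6).

It remains to allow zeros. For a finite box $S=\prod_vS_v$ of positive probability, normalize

$$\prod_H\big(\psi_H(x_H)\mathbf 1\{x_H\in S_H\}+\epsilon\big)\prod_v\big(\mathbf 1\{x_v\in S_v\}+\epsilon2^{-|x_v|}\big).$$

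Letting $\epsilon\to0$ and then enlarging $S$ shows that every $G$-field is a total variation limit of positive $G$-fields. Approximate both $f$ and $f_0$ in this way. At each $x$ with $f_0(x)>0$, the limit inferior of the approximating log-PL ratios is at least $\Lambda_f(x)$. Since $\rho$ is continuous, Fatou's lemma extends (2) and (6) to all $G$-fields. □

*Remark* 1. Suppose that $\mathbb Ee^{\Lambda_f}=1$ for all positive $G$-fields. Then (d) holds with $\gamma=1$, and Jensen's inequality above is an equality. Hence $e^{\Lambda_f}$ is a single partial likelihood ratio. Cox's construction therefore accounts for every PL ratio that always has mean exactly one.

*Remark* 2. For positive fields, the equivalence extends to negative weights, with (c) replaced by $0\le\kappa\le K\le\gamma$. Farkas' lemma replaces the telescoping step. If $w(\phi)<0$, positive perturbations of $f=g_{\beta,\phi}$ and $f_0=g_{0,\phi}$ violate (b) as $\beta\to\infty$.

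The converse results below use a further construction for the complete graph. There, each $\phi\in\Phi$ is an average of the indicators $\mathbf 1\{\phi>t\}$, which also belong to $\Phi$. Consequently, $K$ and $\kappa$ are the largest and smallest values of

$$\operatorname{cut}(\mathcal U)=\sum_{A,B}w_{A,B}\mathbf 1\{A\cup B\in\mathcal U,\ B\notin\mathcal U\}$$

over upward-closed families $\mathcal U$ with $V\in\mathcal U$ and $\emptyset\notin\mathcal U$.

To *share* an element $z$ of a finite abelian group *along* $\mathcal U$, we follow Ito et al. (1987). Independently for each $S\in\mathcal U$, split $z$ uniformly at random into summands indexed by $S$. Coordinate $v$ records all the summands indexed by $v$.

Then $X_S$ determines $z$ if $S\in\mathcal U$, and otherwise its law does not depend on $z$. Hence, if $z$ has law $\mu$ under $f$ and law $\mu_0$ under $f_0$,

$$\Lambda_f=\operatorname{cut}(\mathcal U)\log[\mu(z)/\mu_0(z)]\quad\text{whenever }\mu(z)\mu_0(z)>0.\tag{8}$$

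When independent vectors are combined coordinate by coordinate, their log-PLs add.

**Theorem 2.** *(a) Suppose that $\kappa>0$. Let $f_0$ be a $G$-field, and let $\pi$ be a positive PMF on a countable class $\mathcal F$ of $G$-fields. With probability at least $1-\delta$, for all $n$ and all $f\in\mathcal F$,*

$$L_n(f)-L_n(f_0)\le-n\kappa D(f,f_0)+(K+\kappa)\log\frac1{\pi(f)\delta}.\tag{9}$$

*In particular, if $\mathcal F$ is finite and contains $f_0$, then with probability at least $1-\delta$,*

$$D(\tilde f_n,f_0)\le\Big(1+\frac K\kappa\Big)\frac{\log(|\mathcal F|/\delta)}n.\tag{10}$$

*(b) For every $G$, $w$ and $n$, the constant $1+K/\kappa$ in (10) cannot be lowered, even for $|\mathcal F|=2$. If $\kappa=0$, no finite constant is valid.*

*(c) Let $G$ be complete, let $M\ge2$ be an integer, and let $s>0$ satisfy $n\kappa s<K\log M$. There is a class of $M+1$ finitely supported PMFs, containing $f_0$, in which $D(\tilde f_n,f_0)\ge s$ with probability at least $1/e$.*

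*Proof.* (a) If $D(f,f_0)=\infty$, then (6) gives $L_n(f)=-\infty$ almost surely. Otherwise, (6) shows that

$$\exp\{[L_n(f)-L_n(f_0)+n\kappa D(f,f_0)]/(K+\kappa)\}$$

is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $1/(\pi(f)\delta)$ with probability at most $\pi(f)\delta$. A union bound gives (9). For (10), take $\pi$ uniform and use $L_n(\tilde f_n)\ge L_n(f_0)$.

(b) Let $\phi^+$ and $\phi^-$ attain $K$ and $\kappa$, and fix $\theta>0$ with $\theta\kappa<K$. Take $f_0=g_{\beta,\phi^+}$ and $f=g_{\theta\beta,\phi^-}$, using disjoint copies of the nonzero labels. Their supports meet only at $\mathbf 0$, so

$$D(f,f_0)=(1+\theta)\beta+O(1),\qquad\Lambda_f(\mathbf 0)=(K-\theta\kappa)\beta+O(1).$$

For large $\beta$, the MPL estimator over $\{f_0,f\}$ equals $f$ when every observation is $\mathbf 0$. Let $\delta$ be half the probability of this event. Then $n^{-1}\log(2/\delta)=\beta+O(1)$. Letting $\beta\to\infty$ shows that any valid constant is at least $1+\theta$.

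(c) We combine two independent vectors.

- In the first, a flag is raised with probability $1/n$ and is recorded in every coordinate. If it is raised, an element of $\mathbb Z/M\mathbb Z$ is shared along a maximum cut. This element is uniform under $f_0$ and equals $z$ under $f_z$.
- In the second, a bit is shared along a minimum cut. It is always $0$ under $f_0$, and it is $0$ with probability $e^{-s}$ under every $f_z$.

The second vector ensures that $D(f_z,f_0)\ge s$ for all $z$. With probability at least $1/e$, exactly one observation is flagged. If its shared element is $z$, then (8) gives $L_n(f_z)-L_n(f_0)=K\log M-n\kappa s>0$. Hence $\tilde f_n\ne f_0$. □

For the full likelihood, $K=\kappa=1$, and (10) is the classical bound with constant $2$.

We now turn to consistency in the sense of Nguyen (2017), which remains meaningful when $\kappa=0$. A sequence $f_n$ is *consistent* if, almost surely, $f_n(x_A\mid x_B)\to f_0(x_A\mid x_B)$ whenever $w_{A,B}>0$ and $f_0(x_B)>0$.

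Given a prior $\pi$ on PMFs, the *tempered pseudo-posterior* is proportional to $e^{L_n(f)/\gamma}\pi(df)$. It is consistent if, almost surely, each of these conditional probabilities concentrates at its true value. The analogue of Schwartz's condition is

$$\pi\{f:\mathbb E(\ell_{f_0}-\ell_f)<\epsilon\}>0\quad\text{for every }\epsilon>0.\tag{11}$$

For a discrete prior, the *penalized MPL estimator* maximizes $L_n(f)+\gamma\log\pi(f)$. If $\pi(f_0)>0$, it exists almost surely, because $L_n\le0$ and $\pi$ is summable.

**Theorem 3.** *Let $K$ be computed for the complete graph.*

*(a) If $\gamma\ge K$, the tempered pseudo-posterior is consistent for every $f_0$ on $\mathbb Z^q$ and every prior satisfying (11). The penalized MPL estimator is consistent whenever $\pi$ is discrete and $\pi(f_0)>0$.*

*(b) If $0<\gamma<K$, there are a PMF $f_0$ and a discrete prior with $\pi(f_0)=1/2$ for which both are almost surely inconsistent.*

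*Proof.* (a) By the chain rule, we may assume that each $A$ is a single vertex. Consistency of these factors implies consistency of their products.

Lemma 1 gives a random pair for which $\{v\in J,\ \operatorname{pre}(v)=B\}$ has probability $w_{v,B}/\gamma$. Thus $\ell_f=\gamma\operatorname{av}p_f^{\sigma,J}$ term by term, even when $f$ has zeros. Define the PMF $Q_{\sigma,J}$ by the product in (7), choosing arbitrary conditional PMFs given null events. For any event $E_n$ determined by the sample, Hölder's inequality gives

$$\mathbb E\big[e^{(L_n(f)-L_n(f_0))/\gamma}\mathbf 1_{E_n}\big]\le\exp\{\operatorname{av}\log Q_{\sigma,J}^{\otimes n}(E_n)\}.\tag{12}$$

Fix a term $(v,B)$, a point $x$ with $f_0(x_B)>0$, and $\epsilon>0$. Let $\mathcal B$ be the set of $f$ with $|f(x_v\mid x_B)-f_0(x_v\mid x_B)|>\epsilon$.

Consider the two events $\{X_B=x_B\}$ and $\{X_{B\cup v}=x_{B\cup v}\}$. Choose $0<\tau<f_0(x_B)/2$ so small that a PMF lies outside $\mathcal B$ whenever both of its probabilities for these events are within $2\tau$ of those under $f_0$. Let $E_n$ be the event that both sample frequencies are within $\tau$ of their true values. Almost surely, $E_n$ holds for all large $n$.

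Take $f\in\mathcal B$. If $f(x_B)=0$, the left side of (12) vanishes. Otherwise, consider the pairs with $v\in J$ and $\operatorname{pre}(v)=B$. For these pairs, $Q_{\sigma,J}$ draws $X_v$ given $X_B=x_B$ from $f(\cdot\mid x_B)$, so one of its two probabilities is wrong by more than $2\tau$. Hoeffding's inequality gives $Q_{\sigma,J}^{\otimes n}(E_n)\le e^{-2n\tau^2}$.

Thus (12) is at most $e^{-cn}$ uniformly on $\mathcal B$, with $c=2\tau^2w_{v,B}/\gamma$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\int_{\mathcal B}e^{(L_n(f)-L_n(f_0))/\gamma}\pi(df)\le e^{-cn/2}.$$

Now apply the strong law to each $f$ in the set in (11), with $\gamma c/4$ in place of $\epsilon$. Fubini's theorem and Fatou's lemma show that the same integral over all $f$ eventually exceeds $e^{-cn/4}$. The pseudo-posterior mass of $\mathcal B$ therefore tends to zero.

The penalized estimator contributes at least $\pi(f_0)$ to the integral, so it eventually lies outside $\mathcal B$.

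(b) Under $f_0$, draw a positive integer $N$ with $\mathbb P(N\ge m)=m^{-1/2}$, and record it in every coordinate. Share a uniform element of $(\mathbb Z/2\mathbb Z)^N$ along a maximum cut. Then append an independent fair bit to each coordinate.

Define $f_{m,z}$ in the same way, with two changes: the shared element equals $z$ when $N=m$, and each appended bit has mean $1/4$. Set $\pi(f_0)=1/2$ and $\pi(f_{m,z})=2^{-m-1}/[m(m+1)]$.

By the second Borel–Cantelli lemma, $N_n\ge n^2$ infinitely often. Passing to first occurrences of these values, we find infinitely many $n$ for which $m=N_n\ge n^2$ occurs exactly once in the first $n$ observations. Let $z$ be the corresponding shared element. By (8),

$$L_n(f_{m,z})-L_n(f_0)+\gamma\log\frac{\pi(f_{m,z})}{\pi(f_0)}\ge(K-\gamma)m\log2-O(n+\log m).$$

The right side tends to infinity along these times. Along them, the estimator eventually differs from $f_0$, and the pseudo-posterior mass of $f_0$ tends to zero.

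Finally, fix a term $(A,B)$, a vertex $v\in A$, and $x_B$ with $f_0(x_B)>0$. Some finite set of values $x_A$, all with appended bit $1$ at $v$, has conditional probability above $1/3$ under $f_0$. It has conditional probability at most $1/4$ under every $f_{m,z}$. Both procedures are therefore inconsistent. □

For Besag's PL, $\kappa=0$ whenever $G$ has an edge (see Example 2). By Theorem 2(b), a bound for the joint PMF must then use some property of the model.

For positive $f$, let $E_v$ be conditional expectation given $X_{V\setminus v}$, viewed as a projection in $L^2(f)$. Let $\lambda(f)$ be the largest constant such that

$$\lambda(f)\operatorname{Var}_f(h)\le\sum_v\|(1-E_v)h\|^2\quad\text{for all }h\in L^2(f).$$

This is the spectral gap of the Gibbs sampler that updates each coordinate at rate one. We use two known facts about projections.

**Lemma 3** (Anshu et al., 2016; Gao, 2015)**.** *Let $P_1,\dots,P_m$ be orthogonal projections on a Hilbert space, and let $h'=P_m\cdots P_1h$. Then*

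$$\|h\|^2-\|h'\|^2\le4\sum_j\|(1-P_j)h\|^2.$$

*If each $P_j$ commutes with all but at most $\Delta$ of the others, then also*

$$\sum_j\|(1-P_j)h'\|^2\le\Delta^2(\|h\|^2-\|h'\|^2).$$

**Theorem 4.** *Consider Besag's PL. Suppose that $G$ has maximum degree $\Delta\ge1$ and a proper coloring with $k$ colors, and put $\eta(f)=\lambda(f)/[4(\lambda(f)+\Delta^2)]$. Let $f_0$ be a $G$-field, and let $\pi$ be a positive PMF on a countable class $\mathcal F$ of positive $G$-fields. With probability at least $1-\delta$, for all $n$ and all $f\in\mathcal F$,*

$$L_n(f)-L_n(f_0)\le-n\eta(f)\big[1-\rho(f,f_0)^2\big]+2k\log\frac1{\pi(f)\delta}.\tag{13}$$

*For any graph, the same conclusion holds with $k=q$ and $\eta(f)=\lambda(f)$.*

*Proof.* Let $I_1,\dots,I_k$ be the color classes. Let $\rho_j$ be the affinity between the conditional PMFs of $X_{I_j}$ given the other coordinates, under $f$ and under $f_0$. Each of these PMFs is the product of its single-site conditionals. The arithmetic–geometric mean inequality therefore gives

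$$\mathbb Ee^{\Lambda_f/(2k)}\le\frac1k\sum_j\mathbb E\rho_j\le1-\frac1{2k}\sum_j\mathbb E(1-\rho_j^2).$$

The projections $E_u$ and $E_v$ commute unless $u$ and $v$ are adjacent. Moreover, $P_j=\prod_{v\in I_j}E_v$ is conditional expectation given $X_{V\setminus I_j}$.

Put $h=\sqrt{f_0/f}-\rho$, which has mean zero under $f$. Since $\|P_j\sqrt{f_0/f}\|^2=\mathbb E\rho_j^2$, we have

$$\|h\|^2=1-\rho^2,\qquad\|(1-P_j)h\|^2=\mathbb E(1-\rho_j^2).$$

The function $h'=P_k\cdots P_1h$ also has mean zero. The second part of Lemma 3, applied to the $E_v$, gives $\lambda(f)\|h'\|^2\le\Delta^2(\|h\|^2-\|h'\|^2)$. Equivalently, $\|h\|^2-\|h'\|^2\ge4\eta(f)\|h\|^2$. The first part, applied to the $P_j$, now gives

$$\sum_j\mathbb E(1-\rho_j^2)\ge\eta(f)(1-\rho^2).$$

For singleton color classes, this inequality holds with $\eta=\lambda$ by definition. In both cases,

$$\mathbb Ee^{\Lambda_f/(2k)}\le\exp\{-\eta(f)(1-\rho^2)/(2k)\},$$

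and we conclude as in Theorem 2(a). □

*Remark* 3. Take $k=\Delta+1$, and let $\mathcal F$ be finite and contain $f_0$. With probability at least $1-\delta$,

$$1-\rho(\tilde f_n,f_0)^2\le8(\Delta+1)\Big(1+\frac{\Delta^2}{\lambda(\tilde f_n)}\Big)\frac{\log(|\mathcal F|/\delta)}n.$$

The dimension, the alphabets and the interaction strengths enter this bound only through the spectral gap and the size of the class.

## 3 Example Applications

**Example 1.** *(Symmetric PLs and masked prediction)* Let $G$ be complete. Every permutation-invariant PL has the form $\sum_{j=1}^qu_j\bar\ell_j$, where $\bar\ell_j$ averages $\log f(x_v\mid x_B)$ over $|B|=j-1$ and $v\notin B$. The corresponding averaged increments of $\phi$ are nonnegative and sum to one. A threshold function of $|W|$ concentrates them at any chosen $j$. Hence

$$K=\max_ju_j,\qquad\kappa=\min_ju_j.$$

For the pairwise likelihood, $K=\binom q2=|w|$, so the power in Nguyen (2020) is optimal. If all $u_j\in[1,2]$, then $|w|\ge q$, whereas $K\le2$ and the constant in (10) is at most $3$.

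Now mask a uniformly chosen number of coordinates, at random positions, and predict each masked coordinate from the unmasked ones. Averaging over the masked coordinates makes $u_j$ constant, and the constant in (10) is $2$. Summing over them gives $u_j\propto q-j+1$, and the best constant becomes $q+1$.

**Example 2.** *(Fully-visible Boltzmann machine)* For Besag's PL, $w(\phi)=\sum_v\phi(\{v\})$. The numbers $\omega_v=\phi(\{v\})$ are nonnegative and sum to at most one on each independent set.

Conversely, let $\omega$ maximize $\sum_v\omega_v$ under these constraints. The largest $\omega$-weight of an independent subset of $W$ then defines a member of $\Phi$. By linear programming duality,

$$K=\chi_f(G),$$

the fractional chromatic number. If $G$ has a component $C$ with at least two vertices, the choice $\phi(W)=\mathbf 1\{W\supseteq C\}$ shows that $\kappa=0$.

The value of $K$ is already forced by Boltzmann machines on $\{0,1\}^q$. Take

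$$f_0(x)\propto\exp\Big(\beta\sum_v\omega_vx_v-\xi\sum_{uv\in G}x_ux_v\Big),\qquad f(x)\propto\exp\Big(-\xi\sum_vx_v\Big).$$

For large $\xi$, we have $f_0(\mathbf 0)\ge2^{-q}e^{-\beta}$ and $\Lambda_f(\mathbf 0)\ge\beta\chi_f(G)$. Thus no power larger than the one obtained by averaging Besag's coding likelihoods is valid.

Asymptotic variances do not reveal this constant. In a regular family, the single-site scores at nonadjacent vertices are uncorrelated. The variance of their sum is therefore at most $\vartheta(\bar G)$ times the sum of their variances, where $\vartheta$ is the function of Lovász (1979). On the five-cycle, $\vartheta(\bar G)=\sqrt5$, whereas $K=5/2$.

**Example 3.** *(Block PL on a lattice)* On the torus $(\mathbb Z/L\mathbb Z)^d$, join sites at supremum distance at most $R$, where $R\ge1$. Let the PL be the sum of $\log f(x_A\mid x_{V\setminus A})$ over all $L^d$ cubes $A$ of side $b$. Suppose that $b+R$ divides $L$.

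Cubes whose corners lie in one coset of $(b+R)\mathbb Z^d$ are separated, so $K\le(b+R)^d$. For the converse, let $\phi(W)$ indicate that $W$ contains a cube with corner in $\{0,\dots,b+R-1\}^d$. Such cubes are connected and no two are separated, so $\phi\in\Phi$. Hence $K=(b+R)^d$, whatever the size of the lattice.

**Example 4.** *(Restricted Boltzmann machine)* Consider a restricted Boltzmann machine with $p$ parameters, each in $[-R,R]$ with $R\ge1$, and suppose that it contains $f_0$. Its visible PMFs are positive $G$-fields, where $G$ joins visible units that share a hidden unit.

Put $\epsilon=1/(nq)$. There is a parameter grid with at most $(1+2npqR)^p$ points such that each $f$ has a grid point $f'$ with $e^{-\epsilon}f\le f'\le e^\epsilon f$. It follows that

$$|L_n(f')-L_n(f)|\le2,\qquad\rho(f',f_0)^2\le e^\epsilon\rho(f,f_0)^2,\qquad\lambda(f')\ge e^{-2\epsilon}\lambda(f).$$

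The last inequality holds because the variance and each term $\|(1-E_v)h\|^2$ are infima of expected squares.

Apply (13) to the grid. For an absolute constant $c$, with probability at least $1-\delta$,

$$1-\rho(\tilde f_n,f_0)^2\le c\,\frac{k}{\eta(\tilde f_n)}\cdot\frac{p\log(1+2npqR)+\log(1/\delta)}n.$$

For any connection pattern, one may take $k/\eta=q/\lambda$. For locally connected machines, one may take $k/\eta=4(\Delta+1)(1+\Delta^2/\lambda)$. This controls the joint distribution of the visible units without assuming identifiable parameters or a nonsingular information matrix.
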